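\documentclass[10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Uniform Convergence Rates of Kernel Estimators
for Integrated Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ji and Zhu gave uniform convergence rates, over expanding intervals, for the
Nadaraya--Watson estimators of the coefficients of an integrated diffusion
process. We give a short proof of both of their theorems. The observed local
averages are kept inside the kernel, so that the estimation noise is a sum of
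two discrete martingales. No expansion into iterated It\^o integrals and no
global modulus of continuity is needed. The proof removes the assumption on
joint densities and several restrictions on moments and mixing. For the
diffusion coefficient it also reduces the factor $(\log n)^3$ in the rate to
$\log n$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
In a number of applications a diffusion can be observed only through its time
integral. Ice-core records \cite{ditlevsen} and integrated volatility
\cite{bns} are two examples. Parametric inference from such data was studied by
Gloter \cite{gloter}. On the nonparametric side, Nicolau \cite{nicolau} proved
pointwise limit theorems for Nadaraya--Watson (N-W) estimators, and Comte,
Genon-Catalot and Rozenholc \cite{cgr} obtained risk bounds for penalized least
squares estimators.

Specification tests and semiparametric procedures call for bounds that are
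uniform in the state variable. These are available for mixing time series
\cite{liebscher,hansen} and for directly observed diffusions
\cite{kanaya,bu,aws}. For integrated diffusions they are due to Ji and Zhu
\cite[Theorems 2.4 and 2.6]{jz}, whose proof is the only one we know. The
purpose of this paper is to prove these two theorems by a simpler argument.

Let $Y_t=\int_0^tX_s\,ds$, where
\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t
\end{equation}
and $W$ is a Brownian motion independent of $X_0$. From the values of $Y$ at the
multiples of $\Delta$ we form
\[
Z_i=\frac{Y_{i\Delta}-Y_{(i-1)\Delta}}{\Delta},\qquad D_i=Z_{i+2}-Z_{i+1},
\qquad i=1,\dots,n,
\]
and we put $T=n\Delta$. For a kernel $K$ and a bandwidth $h$, write
$K_h=K(\cdot/h)/h$ and
\[
\hat\pi(x)=\frac1n\sum_{i=1}^nK_h(Z_i-x),\qquad
w_i(x)=\frac{K_h(Z_i-x)}{n\hat\pi(x)}.
\]
The N-W estimators are
\begin{equation}\label{est}
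\hat\sigma^2(x)=\sum_{i=1}^nw_i(x)\frac{3D_i^2}{2\Delta},\qquad
\hat b(x)=\sum_{i=1}^nw_i(x)\frac{D_i}{\Delta}.
\end{equation}
These are the estimators of \cite{jz}, with the index shifted and with $n$
denoting the number of summands. Replacing $n$ by $n+O(1)$ affects none of the
hypotheses or rates.

The proof in \cite{jz} replaces $Z_i$ inside the kernel by unobserved values of
$X$ and expands $D_i^2$ into more than a dozen It\^o and Lebesgue integrals.
These are bounded using covering numbers, several truncations and a modulus of
continuity on $[0,\infty)$. We make neither the replacement nor the expansion.
The variable $Z_i$ is known at time $i\Delta$, whereas $D_i$ involves only the
increments of $X$ on $[i\Delta,(i+2)\Delta]$. Once the responses in \eqref{est}
are centered at their conditional means, the even and the odd terms of the
numerator therefore form two martingales. A single estimate for the empirical
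distribution of the $Z_i$ controls their variances, the denominator, and the
smoothing error of $\hat b$. The faster rate of $\hat\sigma^2$ requires one more
lemma on the smoothing error, in which an occupation time bound takes the place
of the assumption on joint densities.

The individual tools are known. The representation of $D_i$ with a triangular
weight, and the resulting regression on a lagged local average, come from
\cite{gloter,cgr}. Passing from empirical distributions to kernel averages goes
back to \cite{nadaraya,stute}. The martingale bound is Freedman's exponential
argument \cite{freedman} applied on a grid; see \cite{wangchan} for general
results of this kind. It\^o's formula is the classical way to bound occupation
times, and is used for sup-norm estimation in \cite{aws}. Apart from textbook
stochastic calculus, we quote only the Bernstein inequality of Liebscher and Rio,
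which is also used in \cite{hansen,jz}.

Section 2 states the assumptions and the theorems. Section 3 contains the lemmas,
and Section 4 deduces the theorems from them. For a simulation study of
$\hat\sigma^2$ we refer to \cite[Section 5]{jz}.

\section{Assumptions and Main Theorems}

\begin{assumption}\label{A1}
$(1)$ The functions $b:\R\to\R$ and $\sigma:\R\to(0,\infty)$ are Lipschitz and of
class $C^2$.\\
$(2)$ The process $X$ is strictly stationary, and its strong mixing coefficients
satisfy $\alpha(s)=O(s^{-\beta})$ for some $\beta>0$.\\
$(3)$ $\E|X_0|^{2+q}<\infty$ for some $q>0$.\\
$(4)$ $X_0$ has a density $\pi$, and $\pi,\pi',\pi''$ are bounded.
\end{assumption}

\begin{remark}
Two ingredients of \cite{jz} are absent here. The first is a bound on the joint
density of $(X_0,X_s)$; since the paths are continuous, such a bound cannot be
uniform as $s\downarrow0$. The second is the modulus of continuity on
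$[0,\infty)$ in \cite[(2.1)]{jz}, which is almost surely infinite already for the
stationary Ornstein--Uhlenbeck process. We use no result of \cite{jz}.
\end{remark}

\begin{assumption}\label{A2}
The kernel $K:\R\to\R$ is symmetric and Lipschitz, vanishes outside $[-1,1]$, and
satisfies $\int K=1$.
\end{assumption}

The kernel may take negative values. Any other compact support reduces to
$[-1,1]$ by rescaling $K$ and $h$. All limits are taken as $n,T\to\infty$ and
$\Delta,h\to0$. Let $B=B_n\ge1$ be any sequence, and put
\[
p=2+q,\qquad r=\frac12-\frac1p,\qquad \delta=\inf_{|x|\le B}\pi(x)>0.
\]
In \cite{jz} the state space is at first a general interval, but the requirements
$B\to\infty$ and $\delta>0$ in the theorems there force it to be $\R$.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold, and suppose that\\
$(1)$ $\sigma$ and $(\sigma^2\pi)''$ are bounded, and $\sigma''(x)=O(|x|)$ as
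$|x|\to\infty$;\\
$(2)$ $\Delta^{-1}=O(n^\kappa)$ for some $\kappa\in(0,1/2)$, and
$\beta>3\kappa/(1-2\kappa)$;\\
$(3)$ $h^2+\Delta^r/h=o(\delta)$.\\
Then
\begin{equation}\label{rate1}
\sup_{|x|\le B}|\hat\sigma^2(x)-\sigma^2(x)|
=O_P\bigg(\sqrt{\frac{\log n}{nh\delta}}+\frac{h^2}{\delta}\bigg).
\end{equation}
\end{theorem}

\begin{remark}
Theorem \ref{T1} contains \cite[Theorem 2.4]{jz}, which asserts the rate
$a_{n,T}/\delta$ with
\[
a_{n,T}=\Delta h^{-1/(1+q)}+\sqrt{(\log n)^3/(nh)}+h^2 .
\]
Indeed, the hypotheses there include $(1)$, the same bound on $\Delta^{-1}$,
$\beta>(2+1/p)/(1-2\kappa)$ and $a_{n,T}+\Delta^r/h=o(\delta)$. These imply $(2)$
and $(3)$. As $\delta$ is bounded, the rate in \eqref{rate1} is
$O(a_{n,T}/\delta)$. For fixed $B$, $\Delta=n^{-\kappa}$ with $\kappa r>1/5$, and
$h=(\log n/n)^{1/5}$, we obtain $(\log n/n)^{2/5}$ in place of
$((\log n)^3/n)^{2/5}$.
\end{remark}

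\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold, let $\theta\in(0,1)$, and put
$a^*_{n,T}=\Delta^r+\sqrt{(\log T)/(T^\theta h)}+h^2$. Suppose that\\
$(1)$ $b$ and $(b\pi)''$ are bounded;\\
$(2)$ $\Delta^{-1}=O(T^{\bar\kappa})$ for some $\bar\kappa>0$, and
$\beta>(2+1/p)\theta/(1-\theta)$;\\
$(3)$ $a^*_{n,T}+\Delta^r/h=o(\delta)$.\\
Then
\begin{equation}\label{rate2}
\sup_{|x|\le B}|\hat b(x)-b(x)|=O_P(a^*_{n,T}/\delta).
\end{equation}
\end{theorem}

This is the conclusion of \cite[Theorem 2.6]{jz}, under a subset of its
hypotheses.

\section{Auxiliary Lemmas}
Assumptions \ref{A1} and \ref{A2} are in force, and $n$ is large. Constants $C$
and $C_k$ do not depend on $n$, $i$ or $x$. Let $\mathcal F_t$ be generated by
$X_0$ and $(W_s)_{s\le t}$, and write
\[
\E_i=\E[\,\cdot\mid\mathcal F_{i\Delta}],\qquad
\|U\|_{k,i}=(\E_i|U|^k)^{1/k},\qquad
\rho_i=1+|X_{i\Delta}|,\qquad \Lambda=B+2.
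\]
We divide the sample into about $J$ blocks of $m=\lfloor n/J\rfloor$
observations, taking $J=n^\kappa$ under the hypotheses of Theorem \ref{T1} and
$J=T^\theta$ under those of Theorem \ref{T2}. Put $\nu=\sqrt{(\log n)/(Jh)}$. In
both cases
\begin{equation}\label{H}
1\le J\le n^\gamma\ \text{ for some }\gamma<1,\qquad
J^{2+1/p}(T/J)^{-\beta}\to0,\qquad
\nu+h^2+\Delta^r/h=o(\delta).
\end{equation}
In the first case $1/J\le C\Delta$, so $T/J\ge n^{1-2\kappa}/C$ and
$\nu\le C\Delta^rJ^{-1/p}\sqrt{(\log n)/h}=o(\Delta^r/h)$. In the second case it
suffices to note that $\log T\le\log n\le C\log T$.

Since $\delta\int_{-B}^B|y|^p\,dy\le\E|X_0|^p$, $\nu\le\min(1,\delta)$ and
$\sqrt\Delta=o(h\delta)$, we also have
\begin{equation}\label{sizes}
\Lambda^{p}\le C/\delta,\qquad \max(1/h,1/\delta)\le J,\qquad
\sqrt\Delta\,\Lambda\le h.
\end{equation}
We call a sequence \emph{local} if it has the form
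$\xi_i=\Phi(X_{(i-1)\Delta+t},\,0\le t\le2\Delta)$, where the functional $\Phi$
may depend on $n$. A local sequence is stationary.

\begin{lemma}\label{Losc}
There is a local sequence $G_i\ge1$ such that $\E_{i-1}G_i^k\le C_k$ for all
$k\ge1$ and
\[
|X_t-X_s|\le\sqrt\Delta\,(1+|X_s|)\,G_i,\qquad s,t\in[(i-1)\Delta,(i+1)\Delta].
\]
\end{lemma}

\begin{proof}
By It\^o's formula and linear growth, $\operatorname{arsinh}X$ has bounded drift
and diffusion coefficients. Let $\omega_i$ be its oscillation on the given
interval, and put $G_i=\exp(\omega_i/\sqrt\Delta)$. The martingale part has
quadratic variation at most $C\Delta$ there. Hence, given
$\mathcal F_{(i-1)\Delta}$, the probability that $\omega_i>u\sqrt\Delta$ is at
most $Ce^{-u^2/C}$, which proves the moment bound. Using
$\cosh(u+v)\le e^{|v|}\cosh u$ and then convexity, we get
$|X_t-X_s|\le(1+|X_s|)(e^{\omega_i}-1)\le(1+|X_s|)\sqrt\Delta\,(G_i-1)$.
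\end{proof}

Put $\Gamma_i=1+\Delta G_i^{2p}$. The average $Z_i$ is one of the values of $X$
on $[(i-1)\Delta,i\Delta]$. Therefore, on the event $\{|Z_i|\le B+1\}$ and for
$t$ in this interval,
\begin{equation}\label{near}
|X_t-Z_i|\le\sqrt\Delta\,\Lambda G_i\le hG_i,\qquad
\rho_i\le\Lambda(1+\sqrt\Delta\,G_i)\le2\Lambda\Gamma_i^{1/4}.
\end{equation}
Only indices with $|Z_i|\le B+1$ contribute to \eqref{est} when $|x|\le B$.

\begin{lemma}\label{Lresp}
Let $k\ge1$.\\
$(1)$ If $R_i=D_i/\Delta$, then $|\E_iR_i-b(X_{i\Delta})|\le C\sqrt\Delta\,\rho_i$
and $\|R_i\|_{k,i}\le C_k\rho_i/\sqrt\Delta$.\\
$(2)$ If $R_i=3D_i^2/(2\Delta)$ and condition $(1)$ of Theorem \ref{T1} holds,
then $|\E_iR_i-\sigma^2(X_{i\Delta})|\le C\Delta\rho_i^2$ and
$\|R_i\|_{k,i}\le C_k(1+\Delta\rho_i^2)$.
\end{lemma}

\begin{proof}
Let $\chi(t)=(1-|t/\Delta-i-1|)^+$, so that $\int\chi=\Delta$ and
$\int\chi^2=2\Delta/3$. Integration by parts gives
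\[
D_i=\int\chi\,dX=D'+D'',\qquad D'=\int\chi(t)b(X_t)\,dt,\quad
D''=\int\chi(t)\sigma(X_t)\,dW_t .
\]
We have $\E_iD''=0$. Lemma \ref{Losc}, applied on $[i\Delta,(i+2)\Delta]$, gives
$\|D_i\|_{k,i}\le C_k\sqrt\Delta\,\rho_i$ and
$\|D'-\Delta b(X_{i\Delta})\|_{k,i}\le C_k\Delta^{3/2}\rho_i$. This proves (1).

In case (2), $\|D'\|_{k,i}\le C_k\Delta\rho_i$, and
$\|D''\|_{k,i}\le C_k\sqrt\Delta$ by the Burkholder--Davis--Gundy (BDG)
inequality. This gives the moment bound. It also shows that $\E_i(D')^2$ and
$\E_iD'D''=\E_i[(D'-\Delta b(X_{i\Delta}))D'']$ are $O(\Delta^2\rho_i^2)$.
Finally, $f=\sigma^2$ satisfies $|bf'+ff''/2|(y)\le C(1+|y|)$, so It\^o's formula
yields
\[
\E_i(D'')^2=\int\chi(t)^2\,\E_if(X_t)\,dt
=\tfrac23\Delta f(X_{i\Delta})+O(\Delta^2\rho_i).\qedhere
\]
\end{proof}

Mixing is used only through the next lemma.

\begin{lemma}\label{Lblock}
For each $n$, consider $N$ local sequences $\xi$, each satisfying $|\xi_i|\le M$
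and $\E(m^{-1}\sum_{i\le m}|\xi_i|)^2\le v$, where $N,M,v$ may depend on $n$. If
$NJ(T/J)^{-\beta}\to0$, then
\[
\max_\xi\Big|\frac1n\sum_{i=1}^n\xi_i-\E\xi_1\Big|=O_P(u),\qquad
u=\sqrt{\frac{v\log n}{J}}+\frac{M\log n}{J}.
\]
\end{lemma}

\begin{proof}
The Liebscher--Rio inequality \cite[Theorem 2.1]{liebscher} is the following. Let
$U_1,\dots,U_n$ be centered, bounded by $M'$, and have strong mixing coefficients
$\alpha_U$. Let $1\le m\le n$, and suppose that every sum of at most $m$
consecutive terms has variance at most $\Sigma$. Then, for $\varepsilon>4mM'$,
\[
\PP\Big(\Big|\sum_{i=1}^nU_i\Big|>\varepsilon\Big)\le
4\exp\Big(-\frac{\varepsilon^2}{64(n/m)\Sigma+\frac83\varepsilon mM'}\Big)
+4\frac nm\alpha_U(m).
\]
Take $U_i=\xi_i-\E\xi_i$, $M'=2M$, $\Sigma=m^2v$ and $\varepsilon=anu$ with
$a>8$. As $\alpha_U(m)\le\alpha((m-2)\Delta)$, the right side is at most
$4n^{-a^2/(64+6a)}+CJ(T/J)^{-\beta}$. Sum over the $N\le n^\beta$ sequences and
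take $a$ large.
\end{proof}

\begin{lemma}\label{Ldesign}
$(1)$ There are random variables $e_n=O_P(h\nu+\Delta^r)$ such that, for all
$|x|\le B$ and all Lipschitz functions $g$ vanishing outside $[x-h,x+h]$,
\[
\Big|\frac1n\sum_{i=1}^ng(Z_i)-\int g\pi\Big|\le2h\operatorname{Lip}(g)\,e_n .
\]
$(2)$ With probability tending to one, for all $|x|\le B$,
\begin{equation}\label{weights}
\hat\pi(x)\ge\frac{\pi(x)}2,\qquad
\frac1n\sum_{i=1}^n|K_h(Z_i-x)|\,\Gamma_i\le C\pi(x),\qquad
\sum_{i=1}^n|w_i(x)|\,\Gamma_i\le C.
\end{equation}
\end{lemma}

\begin{proof}
(1) All intervals in this proof have the form $(y,y']$. Let $e_n$ be the supremum
of $|n^{-1}\sum_i\I_I(Z_i)-\int_I\pi|$ over the intervals $I\subset[-B-1,B+1]$ of
length at most $2h$. The stated inequality follows from the identity
$g(z)=\int_{x-h}^{x+h}g'(y)\I_{(y,x+h]}(z)\,dy$, so it remains to bound $e_n$.

By Lemma \ref{Losc}, $\E|Z_1-X_0|^p\le C\Delta^{p/2}=C\Delta^{rp+1}$. Hence, for
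every interval $I$,
\begin{equation}\label{law}
\Big|\PP(Z_1\in I)-\int_I\pi\Big|\le
4\Delta^r\|\pi\|_\infty+\PP(|Z_1-X_0|>\Delta^r)\le C\Delta^r.
\end{equation}
Consider the intervals of length at most $4h$ with endpoints in
$h\nu\mathbb Z\cap[-\Lambda,\Lambda]$. By \eqref{sizes} their number is
$N\le C\Lambda/(h\nu^2)\le CJ^{1+1/p}$. By \eqref{H} and \eqref{law}, Lemma
\ref{Lblock} applies to the sequences $\I_I(Z_i)$ with $M=1$ and $v=Ch$, and
gives the rate $u\le Ch\nu$. Each interval in the definition of $e_n$ lies between
two grid intervals, the inner one possibly empty, whose lengths differ by at most
$4h\nu$. Together with \eqref{law}, this proves $e_n=O_P(h\nu+\Delta^r)$.

(2) Apply (1) to $K_h(\cdot-x)$ and $|K_h(\cdot-x)|$, whose Lipschitz constants
are at most $C/h^2$. Both kernels are symmetric, so the two averages equal
$\pi(x)$ and $\pi(x)\int|K|$, respectively, up to a uniform error
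$O_P(h^2+\nu+\Delta^r/h)=o_P(\delta)$. Inserting $\Gamma_i$ in the second average
adds at most $C(\Delta/h)\,n^{-1}\sum_iG_i^{2p}=o_P(\delta)$. This gives the first
two bounds, and the third is their ratio.
\end{proof}

\begin{lemma}\label{Lnoise}
Let $R_i$ be integrable and $\mathcal F_{(i+2)\Delta}$-measurable, and let $s_n>0$
be nonrandom. Suppose that $\|R_i\|_{k,i}\le C_ks_n\Gamma_i^{1/2}$ on
$\{|Z_i|\le B+1\}$ for every $k\ge1$. Then
\[
\sup_{|x|\le B}\Big|\sum_{i=1}^nw_i(x)(R_i-\E_iR_i)\Big|
=O_P\bigg(s_n\sqrt{\frac{\log n}{nh\delta}}\bigg).
\]
\end{lemma}

\begin{proof}
Put $\epsilon_i=s_n^{-1}(R_i-\E_iR_i)\I_{\{|Z_i|\le B+1\}}$,
$\zeta_i=K((Z_i-x)/h)\epsilon_i$ and $S(x)=\sum_i\zeta_i$. The $\epsilon_i$ have
bounded moments of every order. Hence the event $\Omega_n$ on which
\eqref{weights} holds and $\|K\|_\infty\max_i|\epsilon_i|\le n^{(1-\gamma)/2}$ has
probability tending to one.

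Fix $|x|\le B$ and let $\lambda=\sqrt{(\log n)/(nh\pi(x))}$. Then
$\lambda^2\le J\nu^2/(n\delta)\le n^{\gamma-1}$, so on $\Omega_n$
\[
\max_i|\lambda\zeta_i|\le1,\qquad
\lambda^2\sum_i\E_i\zeta_i^2\le C\lambda^2h\sum_i|K_h(Z_i-x)|\,\Gamma_i\le C\log n.
\]
Since $\E_i\zeta_i=0$ and $e^{\min(y,1)}\le1+y+y^2$ for all real $y$,
\[
\E_i\exp\{\min(\pm\lambda\zeta_i,1)-\lambda^2\E_i\zeta_i^2\}\le1.
\]
As $\zeta_i$ is $\mathcal F_{(i+2)\Delta}$-measurable, the product of these
exponentials over the indices of one parity has mean at most one. It therefore
exceeds $n^5$ with probability at most $n^{-5}$. Taking both signs and both
parities, we find that on $\Omega_n$, outside an event of probability at most
$4n^{-5}$,
\begin{equation}\label{Sx}
|S(x)|\le C\lambda^{-1}\log n=C\sqrt{nh\pi(x)\log n}.
\end{equation}
Take the union over a grid of mesh $n^{-3}$ in $[-B,B]$, which has at most $Cn^4$
points. On $\Omega_n$ we have $\operatorname{Lip}(S)\le n^3$. Moreover $\pi$ is
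Lipschitz, $\delta\ge1/n$ and $\lambda\le1$. So \eqref{Sx} extends, with a larger
$C$, from the grid to $[-B,B]$. The sum in the lemma equals
$s_nS(x)/(nh\hat\pi(x))$, and $\hat\pi(x)\ge\pi(x)/2\ge\delta/2$ on $\Omega_n$.
\end{proof}

The last lemma is needed only for the diffusion coefficient.

\begin{lemma}\label{Lbias}
Under the hypotheses of Theorem \ref{T1}, let $f=\sigma^2$ and
$H_i(x)=K_h(Z_i-x)(f(X_{i\Delta})-f(x))$. Then
$\sup_{|x|\le B}|n^{-1}\sum_{i=1}^nH_i(x)|=O_P(h^2)$.
\end{lemma}

\begin{proof}
Note that $f$ is bounded and Lipschitz. Fix $|x|\le B$.

\emph{Step 1: $\E H_1(x)=O(h^2)$.} On $[0,\Delta]$ let
$X_t^*=X_0+\sigma(x)W_t$, and let $Z^*,H^*$ be the analogues of $Z_1,H_1(x)$ for
this path. The pair $(U,V)=(Z^*-X_0,X^*_\Delta-X_0)$ is centered, is independent
of $X_0$, and has second moments $O(\Delta)$. Integrating out $X_0$ gives
\[
\E H^*=\E\int K(z)\,(f(x+y)-f(x))\,\pi(x+y-V)\,dz,\qquad y=hz+V-U.
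\]
The function $\psi=(f-f(x))\pi$ vanishes at $x$ and satisfies $|\psi''|\le C$. So
the factor multiplying $K(z)$ is $\psi'(x)y+O(y^2+|yV|)$. The linear term
contributes zero, whence $\E H^*=O(h^2+\Delta)=O(h^2)$.

To compare the two paths, put
\[
\eta=\sup_{t\le\Delta}|X_t-X_t^*|,\qquad
G=G_1+\Delta^{-1/2}\sup_{t\le\Delta}|W_t|,\qquad Q=1+|X_0-x|/h.
\]
Both $H_1(x)$ and $H^*$ vanish unless $Z_1$ or $Z^*$ lies within $h$ of $x$. In
that case the corresponding path stays within $ChG$ of $x$ on $[0,\Delta]$, by
\eqref{near} for $X$ and by $\sqrt\Delta\le h$ for $X^*$. Then $Q\le CG$, and the
Lipschitz bounds for $K$ and $f$ give $|H_1(x)-H^*|\le C\eta G/h$. Thus in all
cases
\[
|H_1(x)-H^*|\le Ch^{-1}\eta\,G^4Q^{-3}.
\]
From $X_t-X_t^*=\int_0^tb(X_s)\,ds+\int_0^t(\sigma(X_s)-\sigma(x))\,dW_s$, Lemma
\ref{Losc} and \eqref{sizes}, we get
$\|\eta\|_{2,0}\le C(\Delta\rho_0+\sqrt\Delta\,|X_0-x|)\le C\sqrt\Delta\,hQ$. By
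the conditional Cauchy--Schwarz inequality and the boundedness of $\pi$,
\[
\E|H_1(x)-H^*|\le C\sqrt\Delta\,\E Q^{-2}\le C\sqrt\Delta\,h\le Ch^2.
\]

\emph{Step 2: an occupation time bound.} For $\ell>0$ and $\tau\ge1$, let
$I=[x-\ell,x+\ell]$, $\bar\sigma=\max_I\sigma$ and
$A=\tau^{-1}\int_0^\tau\I_I(X_t)\,dt$. Choose $\varphi\in C^2$ with
$\varphi''\ge\I_I$ and $|\varphi'|\le2\ell$. By It\^o's formula,
\[
\frac12\int_0^\tau(f\I_I)(X_t)\,dt\le
\varphi(X_\tau)-\varphi(X_0)-\int_0^\tau\varphi'(X_t)\,dX_t .
\]
By stationarity and the BDG inequality, the right side has $L^p$ norm at most
$C\ell\tau$. Since $\bar\sigma^2\le f+C\ell$ on $I$, it follows that
$\|\bar\sigma^2A\|_{L^p}\le C\ell$. As $0\le A\le1$ and $\E A\le C\ell$,
H\"older's inequality gives
\begin{equation}\label{occ}
\E(\bar\sigma A)^2\le\|\bar\sigma^2A\|_{L^p}(\E A)^{1-1/p}\le C\ell^{2-1/p}.
\end{equation}

\emph{Step 3: the fluctuation.} Recall that $J=n^\kappa$. Put $L=J^{1/(5p)}$ and
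$\xi_i(x)=H_i(x)\I_{\{G_i\le L\}}$. Lemma \ref{Losc} gives
$\PP(G_1>L)\le Cn^{-3}$. So $\xi_i=H_i$ for all $i\le n$ with probability tending
to one. Since $|H_1|\le C/h$ and $h\ge1/n$, Step 1 gives $\E\xi_1(x)=O(h^2)$. The
functions $\xi_i$ have Lipschitz constants at most $C/h^2$, so it is enough to
treat a grid of mesh $h^4$ in $[-B,B]$. Its size is
$N\le C(h\delta)^{-4}\le C\Delta^{-2}\le CJ^2$, and
\[
NJ(T/J)^{-\beta}\le Cn^{3\kappa-\beta(1-2\kappa)}\to0.
\]

Use Step 2 with $\ell=2hL$ and $\tau=m\Delta$, which tends to infinity. If
$\xi_i(x)\ne0$, then by \eqref{near} the path stays in $I$ throughout
$[(i-1)\Delta,i\Delta]$. As $|f'|\le C\bar\sigma$ on $I$, we obtain
\[
|\xi_i(x)|\le CL\bar\sigma,\qquad \frac1m\sum_{i\le m}|\xi_i(x)|\le CL\bar\sigma A.
\]
By \eqref{occ} and $1/h\le J$, Lemma \ref{Lblock} applies with $M=CL$ and
$v=CL^4h^2J^{1/p}$. Finally $J^{-1/2}\le C\Delta^rJ^{-1/p}\le ChJ^{-1/p}$, so the
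resulting rate is
\[
u\le Ch^2\big(L^2J^{-1/(2p)}+LJ^{-2/p}\big)\log n=o(h^2).\qedhere
\]
\end{proof}

\section{Proofs of the Main Theorems}
We work on the event \eqref{weights}. All bounds are uniform in $|x|\le B$.

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
With $R_i=3D_i^2/(2\Delta)$,
\[
\hat\sigma^2(x)-\sigma^2(x)=\sum_iw_i(x)(R_i-\E_iR_i)
+\sum_iw_i(x)\big(\E_iR_i-\sigma^2(X_{i\Delta})\big)
+\frac{1}{n\hat\pi(x)}\sum_iH_i(x).
\]
On $\{|Z_i|\le B+1\}$, \eqref{sizes} and \eqref{near} give
$\Delta\rho_i^2\le4h^2\Gamma_i^{1/2}$. By Lemma \ref{Lresp}(2), Lemma
\ref{Lnoise} therefore applies with $s_n=1$, and the first term is
$O_P(\sqrt{(\log n)/(nh\delta)})$. Again by Lemma \ref{Lresp}(2), the second term
is bounded by $Ch^2\sum_i|w_i(x)|\Gamma_i\le Ch^2$. The third is
$O_P(h^2/\delta)$ by Lemma \ref{Lbias}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
With $R_i=D_i/\Delta$ and $g(z)=K_h(z-x)(b(z)-b(x))$,
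\[
\hat b(x)-b(x)=\sum_iw_i(x)(R_i-\E_iR_i)
+\sum_iw_i(x)\big(\E_iR_i-b(Z_i)\big)
+\frac{1}{n\hat\pi(x)}\sum_ig(Z_i).
\]
By Lemma \ref{Lresp}(1) and \eqref{near}, Lemma \ref{Lnoise} applies with
$s_n=\Lambda/\sqrt\Delta$. Since $\Lambda^2\le C/\delta$ and $J\le T$, the first
term is $O_P(\Lambda\sqrt{(\log n)/(Th\delta)})=O_P(\nu/\delta)$. On
$\{|Z_i|\le B+1\}$, Lemma \ref{Lresp}(1) and \eqref{near} also give
\[
|\E_iR_i-b(Z_i)|\le C\sqrt\Delta\,\Lambda G_i
=C\Delta^r\Lambda(\Delta G_i^p)^{1/p}\le C\Delta^r\Lambda\Gamma_i ,
\]
so the second term is $O(\Delta^r/\delta)$ by \eqref{weights}. For the third term,
$\operatorname{Lip}(g)\le C/h$. Also $\int g\pi=O(h^2)$, because $K$ is symmetric
and $(b-b(x))\pi$ vanishes at $x$ and has a bounded second derivative. By Lemma
\ref{Ldesign}(1) this term is $O_P((h^2+h\nu+\Delta^r)/\delta)$. As
$\nu\le C\sqrt{(\log T)/(T^\theta h)}$, \eqref{rate2} follows.
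\end{proof}

\end{document}
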